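# HYBRID CONJUGATE GRADIENT METHODS CAN RESTART THEMSELVES AND CONVERGE SUPERLINEARLY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai's hybrid conjugate gradient family truncates its parameter below at zero and above at a level set by $\tau_k$. We ask whether the truncations remain active near a solution. Let the line search be exact, and let $f$ be convex and $C^4$ with a generic nondegenerate minimizer. For $n\ge3$ and $\tau_k$ in a compact subset of $(1,\infty)$, we determine the behavior of the family on an open set of starting points that has positive density at the minimizer. It depends on $n-1$ signs. For one sign pattern the method restarts itself every $n$ iterations forever, and converges Q-superlinearly and $n$-step quadratically. For all other patterns it converges only linearly. The earlier hybrids, which have $\tau_k\equiv1$, converge only linearly on the whole set if $n\ge4$. A similar separation holds in the plane.

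## 1. Introduction

We are concerned with minimizing a smooth function $f$ on $R^n$ by the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{1.1}$$

where $g_k=\nabla f(x_k)$. Write $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $N_k=\|g_k\|^2$. Dai [3] introduced the hybrid family

$$\beta_k=\frac{\max\{0,\min\{g_k^Ty_{k-1},\tau_kN_k\}\}}{(\tau_k+\omega_k)g_k^Td_{k-1}+\mu_kN_{k-1}-(1-\mu_k)g_{k-1}^Td_{k-1}},\tag{1.2}$$

with $\mu_k\in[0,1]$, $\omega_k\in[0,1-\mu_k]$ and $\tau_k\ge1$. Except in Corollary 4.3, our line searches are exact. Then $\mu_k$ and $\omega_k$ drop out, and

$$\beta_k=\theta_k\frac{N_k}{N_{k-1}},\qquad \theta_k=\max\{0,\min\{\pi_k,\tau_k\}\},\qquad \pi_k=\frac{g_k^Ty_{k-1}}{N_k}.\tag{1.3}$$

The value $\theta_k=1$ gives the FR formula [6], and $\theta_k=\pi_k$ gives the PRP formula [10, 11]. We call iteration $k\ge2$ a *restart* if $\pi_k<0$, *capped* if $\pi_k>\tau_k$, and *free* otherwise.

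With exact searches, the hybrids of Touati-Ahmed and Storey [14] and of Dai and Yuan [4] correspond to $\tau_k\equiv1$. The PRP+ method analyzed by Gilbert and Nocedal [7] corresponds to $\tau_k\equiv\infty$. The family (1.2) adds the range

$$1<\underline\tau\le\tau_k\le\bar\tau<\infty.\tag{1.4}$$

The classical superlinear results for conjugate gradient methods depend on imposed restarts. Cohen [1] and McCormick and Ritter [8] proved $n$-step quadratic convergence when the direction is reset every $n$ iterations, and Powell [13] proposed an explicit restart test based on $g_k^Tg_{k-1}$. Without restarts, Crowder and Wolfe [2] showed that the rate can be linear. Powell [12] proved that on a convex quadratic, with an arbitrary first descent direction, the method either terminates or converges only linearly. Worst-case linear rates have recently been studied in [5].

On a convex quadratic every iteration of (1.1), (1.3) is free. Since $f$ is nearly quadratic close to a nondegenerate minimizer, one might expect the truncations to become irrelevant there. Do they, and does the local rate depend on $\tau_k$?

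In this paper we show that the truncations can determine the order of convergence. For generic $f$ and $n\ge3$, the lower truncation supplies a restart at exactly every $n$th iteration, from an open set of starting points. This holds for all methods satisfying (1.4) and for PRP+. We have not found in the literature a superlinear convergence result for these methods with $n\ge3$ and no imposed restarts.

Two conditions that force linear convergence are given in §2. One cycle of $n$ iterations is analyzed in §3, and the main theorems are proved in §4. The case $n=2$ is treated in §5, and the last section contains some remarks.

## 2. Two conditions for linear convergence

**Assumption 2.1.** *The function $f$ is convex and $C^4$, and has a minimizer $x^*$ at which $A=\nabla^2f(x^*)$ is positive definite.*

This assumption is made throughout. We take $x^*=0$ and let $x_1$ lie in a fixed level set on which $\nabla^2f$ is uniformly positive definite. On this set $\|\nabla f(x)\|\asymp\|x\|$. The positive constants $c$, $C$ and those implied by $O$ and $\asymp$ depend only on $f$, $\underline\tau$ and $\bar\tau$. We say that the method converges *only linearly* if it does not terminate and

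$$\liminf_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}>0.$$

Write $y_k=H_ks_k$, where $H_k=A+O(\|g_k\|)$ is the mean Hessian on the step. As in [10], we have

$$\beta_k\|d_{k-1}\|\le\frac{|g_k^TH_{k-1}d_{k-1}|\,\|d_{k-1}\|}{d_{k-1}^TH_{k-1}d_{k-1}}\le C\|g_k\|,\qquad \alpha_k=\frac{N_k}{d_k^TH_kd_k}.$$

Hence $f(x_k)-f(x_{k+1})\ge c\|s_k\|^2\ge c(f(x_k)-f(x^*))$, and

$$\|d_k\|\asymp\|g_k\|,\qquad\alpha_k\asymp1,\qquad\sum_{j\ge k}\|g_j\|\le C\|g_k\|.\tag{2.1}$$

Define

$$q_k=\frac{g_k}{N_k},\qquad p_k=-\frac{d_k}{N_k},\qquad h_k=\alpha_kN_k,\qquad w_k=\frac{y_k-As_k}{h_k}.$$

Then $w_k=O(1)$, and

$$p_k=q_k+\theta_kp_{k-1},\qquad p_k^Tg_k=1,\qquad p_k^Tg_{k+1}=0,\qquad Ap_k=w_k-\frac{y_k}{h_k}.\tag{2.2}$$

We shall follow the quantities

$$J_k=\frac{g_k^Tg_{k+1}}{h_k},\qquad I_k=\frac{g_k^Tg_{k+2}}{h_k\alpha_{k+1}},\qquad E_k=N_k(p_k^Tw_{k-1}-p_{k-1}^Tw_k).\tag{2.3}$$

Note that $J_1=0$, that $E_k=O(\|g_k\|)$ by (2.1), and that

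$$\pi_{k+1}=1-J_kh_k/N_{k+1}.\tag{2.4}$$

By (2.2), $p_k^Ty_{k-1}=\pi_k-\theta_k$. The equality $p_{k-1}^TAp_k=p_k^TAp_{k-1}$ therefore gives

$$-p_{k-1}^Tg_{k+1}/\alpha_k=E_k-(\pi_k-\theta_k)N_k/h_{k-1}.$$

The left side multiplied by $\theta_k$ equals $J_k$. Consequently,

$$p_{k-1}^Tg_{k+1}=-\alpha_kE_k\quad\text{and}\quad J_k=\theta_kE_k\qquad\text{if iteration $k$ is free},\tag{2.5}$$

$$J_k=J_{k-1}+E_k\qquad\text{if }\theta_k=1.\tag{2.6}$$

The next two lemmas show that a sufficiently large loss of orthogonality persists. For quadratics this idea goes back to Powell [12].

**Lemma 2.2.** *Let $\tau_k\equiv1$. There is a constant $K$ such that, if $J_r<-K\|g_{r+1}\|$ for some $r$, then all iterations after $r$ are capped and the method converges only linearly.*

*Proof.* By (2.1), we can choose $K$ so that $\sum_{j>r}|E_j|\le\frac12K\|g_{r+1}\|$. If $J_{k-1}<0$, then $g_k\ne0$ and iteration $k$ is capped, by (2.4). Induction with (2.6) now gives $J_k\le J_r/2<0$ for all $k\ge r$. The result follows since $|J_k|\le C\|g_{k+1}\|/\|g_k\|$. □

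Suppose next that (1.4) holds and that iterations $k$ and $k+1$ are free. Then $p_{k+1}^Ty_{k-1}=q_{k+1}^Ty_{k-1}$. Multiplying $p_{k-1}^TAp_{k+1}=p_{k+1}^TAp_{k-1}$ by $N_{k+1}$, we get from (2.2) and (2.5) that

$$\frac{p_{k-1}^Ty_{k+1}}{\alpha_{k+1}}=\frac{g_{k+1}^Ty_{k-1}}{h_{k-1}}+O(\|g_{k+1}\|)=-\alpha_kI_{k-1}+O(\|g_k\|).$$

On the other hand,

$$\theta_kp_{k-1}^Ty_{k+1}=(p_k-q_k)^Ty_{k+1}=-\alpha_{k+1}E_{k+1}-\alpha_k\alpha_{k+1}I_k+\alpha_kJ_k.$$

These two relations imply

$$I_k=\theta_kI_{k-1}+O(\|g_k\|).\tag{2.7}$$

**Lemma 2.3.** *Let (1.4) hold. There is a constant $K$ such that, if iteration $r$ is free, $\theta_r\ge\frac34$ and $I_{r-1}^2\ge K\|g_r\|$, then all later iterations are free and the method converges only linearly.*

*Proof.* Put $I=|I_{r-1}|$, so that $0<I\le C$. Assume that iteration $j$ is free and $|I_{j-1}|\ge I/2$ for $r\le j\le k$. This is true for $k=r$. For these $j$, relations (2.1) and (2.3)–(2.5) give

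$$\|g_{j+1}\|\ge cI\|g_j\|,\qquad|\pi_{j+1}-1|\le C\|g_j\|/I^2.\tag{2.8}$$

Thus $\sum_{j=r}^k|\pi_{j+1}-1|\le C/K$, and iteration $k+1$ is free if $K$ is large. By (2.7), $|I_j|\ge\min\{\theta_j,1\}|I_{j-1}|-C\|g_j\|$ for $r\le j\le k$. Since $\|g_r\|\le CI/K$, it follows that

$$|I_k|\ge\tfrac34(1-C/K)I-CI/K\ge I/2$$

for large $K$. This completes the induction, and (2.8) gives the rate. □

## 3. One cycle of $n$ iterations

We use coordinates along orthonormal eigenvectors $e_1,\dots,e_n$ of $A$. The $i$th coordinate of $g_k$ is denoted by $g_{k,i}$, and the third partial derivatives of $f$ at $x^*$ by $f_{ijk}$.

**Assumption 3.1.** *The eigenvalues of $A$ satisfy $a_1>\dots>a_n$, and $f_{k-1,k-1,k}\ne0$ for $2\le k\le n$.*

This is the meaning of "generic" in this paper. It is an open and dense condition on the second and third derivatives at $x^*$. Define

$$\ell_i=\prod_{j\ne i}\frac{a_j}{a_j-a_i},\qquad D_{ki}=\prod_{j<k}\Big(1-\frac{a_i}{a_j}\Big),\qquad b_k=-\frac{D_{kk}f_{k-1,k-1,k}}{2a_{k-1}}.$$

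Then $\operatorname{sgn}\ell_i=(-1)^{n-i}$, $D_{ki}>0$ for $i\ge k$, and $b_k\ne0$. By Lagrange interpolation,

$$\sum_i\ell_iS(a_i)=S(0)\qquad\text{for every polynomial $S$ of degree less than }n.\tag{3.1}$$

For a vector $t$ with nonzero coordinates, put

$$\epsilon=\|t\|,\qquad\zeta=\zeta(t)=\min_i|t_i|/\|t\|,\qquad\rho_k=|t_{k+1}/t_k|.$$

Let $\Omega$ be the open set of those $t$ for which

$$\rho_k<\eta\quad(1\le k<n),\qquad\rho_{k+1}<\eta\rho_k\quad(2\le k\le n-2),\qquad\epsilon<\zeta^M.\tag{3.2}$$

On $\Omega$ we have $\zeta=|t_n|/\epsilon<\eta$.

We write $O^*(\epsilon^j)$ for a quantity bounded by $C\zeta^{-\nu}\epsilon^j$, where $\nu\ge0$ depends only on $n$. Finitely many such estimates occur below, and we fix $M$ to exceed all their exponents $\nu$ by at least 5. Thus $O^*(\epsilon^{j+1})=O(\zeta^5\epsilon^j)$ on $\Omega$. Finally, $\eta$ is taken sufficiently small. No implied constant depends on $\eta$.

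Let $g_1=t$. Bars will denote the quantities generated by the linear conjugate gradient method on $\frac12x^TAx$ with $\bar g_1=t$. Then $\bar g_1,\dots,\bar g_n$ are orthogonal and $\bar g_{n+1}=0$. Moreover, $\bar g_k=R_k(A)t$, where $R_k$ has degree $k-1$, satisfies $R_k(0)=1$ and has its zeros in $[a_n,a_1]$. By (3.1),

$$\|\bar g_k\|\ge c\,\zeta\epsilon\qquad(k\le n).\tag{3.3}$$

We have $g_{k+1}=g_k+\alpha_kH_kd_k$ with $H_k=A+O(\epsilon)$, and $|\theta_k-1|\le|\pi_k-1|$. Since (3.3) bounds all denominators from below, induction on $k$ gives, for any $\tau_k\ge1$,

$$g_k=\bar g_k+O^*(\epsilon^2)\ \ (k\le n+1),\qquad d_k=\bar d_k+O^*(\epsilon^2)\ \ (k\le n),\qquad \pi_k=1+O^*(\epsilon)\ \ (2\le k\le n).\tag{3.4}$$

This argument requires only that $\epsilon$ be small compared with a power of $\zeta$. In particular, under (1.4) the iterations $2,\dots,n$ are free.

**Lemma 3.2.** *Suppose that Assumption 3.1 holds, $n\ge2$ and $g_1=t\in\Omega$. Then for $k\le n$,*

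$$g_{k,i}=D_{ki}t_i(1+O(\eta))\quad(i\ge k),\qquad g_{k,i}=O(t_k^2/|t_i|)\quad(i<k),\tag{3.5}$$

*and the same estimates hold for $\bar g_k$. Further, $\|g_{n+1}\|=O(\eta|t_n|)$ and*

$$E_k=b_kt_k(1+O(\eta))\qquad(2\le k\le n).\tag{3.6}$$

*Proof.* The values $R_k(a_i)$ are bounded, and $\sum_it_i^2R_k(a_i)S(a_i)=0$ whenever $\deg S\le k-2$. Taking for $S$ the Lagrange polynomials of the nodes $a_1,\dots,a_{k-1}$, we obtain

$$R_k(a_i)=O(t_k^2/t_i^2)\qquad(i<k).$$

Interpolation at $0,a_1,\dots,a_{k-1}$ then gives $R_k(a_i)=D_{ki}+O(\eta^2)$ for $i\ge k$. This proves (3.5) for $\bar g_k$. The statements on $g_k$ and $g_{n+1}$ follow from (3.4).

Put $\gamma_k=D_{kk}t_k$. From (3.5), (2.2) and $h_k=1/(p_k^TH_kp_k)$, we find

$$p_k=\frac{e_k+O(\eta)}{\gamma_k},\qquad h_k=\frac{\gamma_k^2}{a_k}(1+O(\eta)),\qquad x_k=\frac{\gamma_k}{a_k}(e_k+O(\eta)),$$

and $x_{k+1}=O(\eta|\gamma_k|)$. With $T=\nabla^3f(0)$, Taylor's formula gives

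$$h_kw_k=\tfrac12T[x_{k+1},x_{k+1}]-\tfrac12T[x_k,x_k]+O(\|x_k\|^3).\tag{3.7}$$

Hence $w_k=-T[e_k,e_k]/(2a_k)+O(\eta)$. Substitution in (2.3) yields (3.6). □

To iterate the cycle we need every coordinate of $g_{n+1}$ to small relative error, although these coordinates have very different sizes. For this we adapt the summation argument in Paige's analysis of rounding errors in the Lanczos process [9].

**Lemma 3.3.** *Suppose that Assumption 3.1 holds, $n\ge3$, $g_1=t\in\Omega$, and iterations $2,\dots,n$ are free. Put $m_i=g_{n+1,i}/t_i$ and $\chi(a)=a\prod_{j\ge4}(a-a_j)$. Then*

$$m_i=\frac{b_{i-1}t_{i-1}}{\ell_i(a_{i-1}-a_i)}(1+O(\eta))\qquad(3\le i\le n),\tag{3.8}$$

$$m_i=\frac{\chi(a_i)}{\chi(a_3)}\,m_3\,(1+O(\eta))\qquad(i=1,2).\tag{3.9}$$

*Proof.* Since $\bar p_n^T\bar g_k=1=R_k(0)$ for $k\le n$, we have $\bar p_n^TS(A)t=S(0)$ whenever $\deg S<n$. Thus $\bar p_{n,i}=\ell_i/t_i$. Also $\bar g_n/\bar h_n=A\bar p_n$. By (3.4),

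$$p_{n,i}=\ell_i/t_i+O^*(1),\qquad g_{n,i}/h_n=a_i\ell_i/t_i+O^*(1).\tag{3.10}$$

In what follows, terms containing the index 0 are omitted. For a scalar or vector sequence $v$, let

$$(\Lambda v)_k=\frac{v_k-v_{k-1}}{h_{k-1}}-\frac{v_{k+1}-v_k}{h_k}.$$

By (2.2), (2.4) and $\theta_k=\pi_k$, we have for $k\le n$

$$Aq_k=(\Lambda g)_k+z_k,\qquad z_k=w_k-\theta_kw_{k-1}-\frac{J_{k-1}y_{k-1}}{N_k}=O^*(1).\tag{3.11}$$

Fix $i$, and put $u_k=g_{k,i}$ and $W_k=(u_kg_{k+1}-u_{k+1}g_k)/h_k$. Then

$$u_k(\Lambda g)_k=(\Lambda u)_kg_k+W_{k-1}-W_k.$$

Let $\sigma_{jk}=\operatorname{sgn}(k-j)$, and let all sums run from 1 to $n$. The symmetry of $A$ gives $\sum_{j,k}\sigma_{jk}u_ju_kq_j^TAq_k=0$. Substituting the last two displays and summing the differences $W_{k-1}-W_k$, we get

$$0=\sum_ju_jq_j^T(W_j+W_{j-1})-\sum_ju_jq_j^TW_n+\sum_{j,k}\sigma_{jk}u_j(\Lambda u)_kq_j^Tg_k+\sum_{j,k}\sigma_{jk}u_ju_kq_j^Tz_k.\tag{3.12}$$

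We consider the four sums in turn.

- The first equals $\sum_j(J_j-J_{j-1})u_j^2/N_j-u_nu_{n+1}/h_n$.
- The second is $O^*(\epsilon^2)$, because $\sum_ju_jq_j=e_i+O^*(\epsilon)$, $e_i^TW_n=0$ and $W_n=O^*(\epsilon)$.
- In the third, $(\Lambda u)_k=a_iu_k/N_k+O^*(1)$ by (3.11). The leading part cancels by antisymmetry. The rest is $O^*(\epsilon^2)$, since $q_j^Tg_k=O^*(\epsilon)$ for $j\ne k$.
- In the fourth, $\theta_k=1+O^*(\epsilon)$. For $j\ne k$, the product $q_j^Ty_{k-1}$ is $-1+O^*(\epsilon)$ if $j=k-1$, and $O^*(\epsilon)$ otherwise.

By (3.10), $u_nu_{n+1}/h_n=a_i\ell_im_i+O^*(\epsilon^2)$. Thus (3.12) becomes

$$a_i\ell_im_i=\sum_{k\ge3}J_{k-1}\frac{u_k(u_{k-1}-u_k)}{N_k}+\sum_kJ_k\frac{u_k^2}{N_k}+\sum_{j,k}\sigma_{jk}u_ju_kq_j^T(w_k-w_{k-1})+O^*(\epsilon^2).\tag{3.13}$$

Now let $i\ge3$. By (2.5) and Lemma 3.2, we have $J_k=b_kt_k(1+O(\eta))$ for $k\ge2$, $\|g_k\|\asymp|t_k|$ and $|u_k|\le C|t_i|$. Since also $|u_k|\le\|g_k\|$, everything after the first sum in (3.13) is $O(|t_i|)=O(\eta|t_{i-1}|)$.

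In the first sum, a term with $k>i$ is $O(|t_{k-1}|)=O(|t_i|)$, because $|u_k|/N_k\le C/|t_i|$. By (3.2), a term with $3\le k<i$ is bounded by

$$C\,\frac{|t_{k-1}|t_i^2}{t_k^2}\le C\,\frac{\rho_{i-1}^2}{\rho_{k-1}}|t_{i-1}|\le C\eta|t_{i-1}|.$$

The term with $k=i$ is

$$J_{i-1}\Big(\frac{D_{i-1,i}}{D_{ii}}-1\Big)(1+O(\eta))=\frac{a_ib_{i-1}t_{i-1}}{a_{i-1}-a_i}(1+O(\eta)).$$

This proves (3.8).

Finally, (3.10), $p_n^Tg_{n+1}=0$ and the definition of $J_n$ give

$$\sum_i\ell_im_i=O^*(\epsilon^2),\qquad\sum_ia_i\ell_im_i=J_n+O^*(\epsilon^2).$$

Here $J_n$ and the $m_i$ with $i\ge4$ are $O(\eta|m_3|)$. Hence both sums, restricted to $i\le3$, are $O(\eta|m_3|)$. The corresponding homogeneous equations determine $m_1,m_2$ from $m_3$. They are solved by $m_i=\chi(a_i)$, as we see by applying (3.1) to $\chi(a)$ and $a\chi(a)$. This proves (3.9). □

**Lemma 3.4.** *Under the hypotheses of Lemma 3.3, the vector $t^+=g_{n+1}$ belongs to $\Omega$. For a constant $\lambda<1$,*

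$$\|t^+\|\le\|t\|^2,\qquad|t_n^+|\ge t_n^2,\qquad\rho_1^+\le\lambda\rho_1,\qquad\rho_2^+\le\lambda\rho_2.\tag{3.14}$$

*Moreover, $\pi_{n+1}<0$ if $b_nt_n>0$, and $\pi_{n+1}\ge c/\eta$ if $b_nt_n<0$.*

*Proof.* We have $\rho_k^+=\rho_k|m_{k+1}/m_k|$. Since $\chi(a_1)>\chi(a_2)>\chi(a_3)>0$, relation (3.9) gives the last two inequalities in (3.14), as well as $\rho_2^+\asymp\rho_2$. By (3.8), $\rho_k^+\asymp\rho_k\rho_{k-1}$ for $k\ge3$. Therefore, whenever the indices occur,

$$\rho_3^+/\rho_2^+\le C\rho_3\le C\eta^2,\qquad\rho_{k+1}^+/\rho_k^+\le C\rho_{k+1}/\rho_{k-1}\le C\eta^2\quad(k\ge3).$$

So the conditions on the ratios in (3.2) are preserved. The first two inequalities in (3.14) follow from $|m_i|\le C\eta\epsilon$ and $|m_n|\ge c|t_n|/\eta$. They imply $\zeta^+\ge\zeta^2$, and hence $\|t^+\|<\zeta^{2M}\le(\zeta^+)^M$. Thus $t^+\in\Omega$.

The number $J_n$ has the sign of $b_nt_n$, and

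$$|J_n|h_n/N_{n+1}\ge c|t_n|^3/\epsilon^4=c\zeta^3/\epsilon\ge c/\eta.$$

The last assertion now follows from (2.4). □

## 4. Superlinear convergence

For $t\in\Omega$, put

$$\varsigma_k=\operatorname{sgn}(b_kt_k)=-\operatorname{sgn}(f_{k-1,k-1,k}\,t_k)\qquad(2\le k\le n).$$

Each of the $2^{n-1}$ sign patterns defines a part of $\Omega$ that contains all sufficiently short vectors of some open cone. Since $\nabla f$ is a local diffeomorphism, the corresponding starting points form an open set of positive lower density at $x^*$. The pattern of interest is

$$\varsigma_n=1,\qquad\varsigma_k=(-1)^{n-1-k}\quad(2\le k\le n-1).\tag{4.1}$$

**Theorem 4.1.** *Suppose that Assumptions 2.1 and 3.1 hold and $n\ge3$. Consider the method (1.1)–(1.2) with exact line searches, parameters satisfying (1.4), and $g_1\in\Omega$.*

*(i) If $g_1$ satisfies (4.1), then the iterations $n+1,2n+1,\dots$ are restarts and all others are free. Further,*

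$$\|g_{(j+1)n+1}\|\le\|g_{jn+1}\|^2\quad(j\ge0),\qquad\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=0.\tag{4.2}$$

*The PRP+ method generates the same iterates.*

*(ii) If $g_1$ does not satisfy (4.1), then there are finitely many restarts and exactly one capped iteration, and the method converges only linearly.*

*Proof.* (i) By (3.8) and (3.9), condition (4.1) makes every $m_i$ positive. Thus $g_{n+1}$ again satisfies (4.1). By Lemma 3.4, it lies in $\Omega$ and iteration $n+1$ is a restart. The argument can therefore be repeated indefinitely, which gives the pattern of restarts and the first part of (4.2).

In each cycle, (3.5) gives $\|g_{k+1}\|/\|g_k\|\le C\max\{\rho_1,\rho_2\}$ for $k<n$. For the last step, $\|g_{n+1}\|/\|g_n\|\le C\epsilon/\zeta\le C\epsilon^{1/2}$. By (3.14), both bounds tend to zero as the cycles proceed. This proves (4.2). Since no iteration is capped, removing the cap changes nothing, and the statement on PRP+ follows.

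(ii) As long as the cycles begin with $\varsigma_n=1$, they end with a restart in $\Omega$. By (3.8), the signs are then transformed according to

$$\varsigma_k^+=(-1)^{n-k}\varsigma_{k-1}\varsigma_k\qquad(3\le k\le n).\tag{4.3}$$

If $\varsigma_k$ is the same in all cycles, (4.3) forces $\varsigma_{k-1}=(-1)^{n-k}$ in all cycles. By downward induction, $\varsigma_n$ can remain equal to 1 forever only if (4.1) holds at the start. So there is a first cycle with $\varsigma_n=-1$, and we renumber so that it begins at $x_1$. By Lemma 3.4, iteration $n+1$ is capped. We shall verify the hypotheses of Lemma 2.3 with $r=n+3$.

Since $\theta_{n+1}\le\bar\tau$, we have $d_{n+1}=-t^++O^*(\epsilon^3)$. Let $\tilde g_k$ be the gradients of the linear conjugate gradient method with $\tilde g_1=t^+$. By (3.3) and (3.14), their norms lie between $c\zeta^2\epsilon^2$ and $C\epsilon^2$ for $k\le n$. As $n\ge3$, the induction used for (3.4) gives

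$$g_{n+k}=\tilde g_k+O^*(\epsilon^3),\qquad\pi_{n+k}=1+O^*(\epsilon)\qquad(k=2,3).$$

In particular, iterations $n+2$ and $n+3$ are free, with $\theta_{n+2},\theta_{n+3}\ge\frac34$.

We may apply (3.5) to $\tilde g_3$, because $t^+\in\Omega$. Together with Lemma 3.3 and (3.10), this yields $\|g_{n+3}\|\le C\eta t_2^2$ and

$$p_n^Tg_{n+3}=\sum_i\ell_im_i\frac{\tilde g_{3,i}}{t_i^+}+O^*(\epsilon^2)=\ell_3D_{33}m_3(1+O(\eta)).$$

By (2.2) and (2.5),

$$\alpha_{n+1}\alpha_{n+2}I_{n+1}=q_{n+1}^Tg_{n+3}=-\alpha_{n+2}E_{n+2}-\theta_{n+1}p_n^Tg_{n+3}.$$

Since $E_{n+2}=O(\epsilon^2)$ and $|m_3|\asymp|t_2|$, we obtain $|I_{n+1}|\asymp|t_2|$. Then (2.7) gives $|I_{n+2}|\asymp|t_2|$. Hence $I_{n+2}^2\ge(c/\eta)\|g_{n+3}\|$, and Lemma 2.3 applies. □

The earlier hybrids behave differently, because their cap is reached as soon as some $J_k$ is negative.

**Theorem 4.2.** *Suppose that Assumptions 2.1 and 3.1 hold, $n\ge3$, the line searches are exact, $\tau_k\equiv1$ and $g_1\in\Omega$. If $n=3$ and (4.1) holds, the conclusions of Theorem 4.1(i) are true. In every other case, all sufficiently late iterations are capped and the method converges only linearly.*

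*Proof.* Iteration 2 is free, since $\pi_2=1$. If iteration $k<n$ is free and $\varsigma_k=1$, then $J_k>0$ by (2.5) and (3.6). Iteration $k+1$ is then free, by (2.4) and (3.4).

Suppose that some sign is negative, and let $r$ be the first index with $\varsigma_r=-1$. Iteration $r$ is free, so Lemma 3.2 gives $J_r\le-c|t_r|$ and $\|g_{r+1}\|\le C\eta|t_r|$. Thus Lemma 2.2 applies.

Suppose instead that all signs are positive. Then Lemmas 3.3 and 3.4 apply, and the cycle ends with a restart in $\Omega$. For $n=3$ this pattern is (4.1), and the proof of Theorem 4.1(i) carries over. For $n\ge4$, relation (4.3) gives $\varsigma_{n-1}^+=-1$, so the preceding case occurs in the second cycle. □

The superlinear convergence also survives small line search errors.

**Corollary 4.3.** *In Theorem 4.1(i), replace the exact line search by any steplength satisfying*

$$|g_{k+1}^Td_k|\le\|g_k\|^2\,|g_k^Td_k|,\tag{4.4}$$

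*and use (1.2) with any admissible $\mu_k,\omega_k$. For suitable $M$ and $\eta$ in (3.2), we have $\beta_k=0$ exactly when $k=n+1,2n+1,\dots$, and (4.2) holds.*

*Proof.* Compare one cycle with the exact cycle from the same point. Assume that $x_k$ and $d_k$ differ from their exact counterparts by $O^*(\epsilon^3)$, where $k\le n$. By implicit differentiation, the minimizer of $f$ on the line has derivative $O^*(1)$ with respect to $(x_k,d_k)$. Condition (4.4) allows a further displacement of $O(\epsilon^3)$. Hence $x_{k+1}$ and $g_{k+1}$ change by $O^*(\epsilon^3)$. The numerator and denominator of $\beta_{k+1}$ change by $O^*(\epsilon^4)$, so $d_{k+1}$ changes by $O^*(\epsilon^3)$.

By induction, (3.5), (3.8) and (3.9) remain valid, and therefore so do (3.14) and $t^+\in\Omega$. The product $g_{n+1}^Ty_n$ is at most $-c\zeta^3\epsilon^3$ in the exact cycle and changes by $O^*(\epsilon^4)$. Thus $\beta_{n+1}=0$, and we conclude as in Theorem 4.1(i). □

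## 5. The two-dimensional case

In the plane two conjugate directions span the space, so one free iteration already gives a superlinear reduction. This allows us to separate (1.4) from $\tau_k\equiv1$ for almost every direction of $g_1$.

**Theorem 5.1.** *Suppose that Assumption 2.1 holds, $n=2$, $a_1>a_2$, and the line searches are exact. Let $g_1=\epsilon u$, where $u$ is a unit vector with nonzero coordinates, and let $\epsilon>0$ be sufficiently small, depending on $u$.*

*(i) If (1.4) holds, then, until possible termination, every even iteration is free, no odd iteration $k\ge3$ is free, and $\|g_{k+2}\|\le C\|g_k\|^2$ for odd $k$.*

*(ii) If $\tau_k\equiv1$, $f_{112}\ne0$, and $u$ lies outside a certain countable set, then the method converges only linearly.*

*Proof.* If iteration $k+1$ is free, both $y_k$ and $g_{k+2}$ are orthogonal to $d_{k+1}$. Since $p_k^Ty_k=-1$, relation (2.5) gives

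$$g_{k+2}=\alpha_{k+1}E_{k+1}y_k.\tag{5.1}$$

(i) Let $\phi_k$ be the angle between $d_k$ and $-g_k$. By (2.1), (2.2) and $n=2$,

$$\sin\phi_{k+1}\asymp\theta_{k+1}\frac{\|g_{k+1}\|}{\|g_k\|},\qquad|\pi_{k+1}-1|=\frac{\|g_k\|}{\|g_{k+1}\|}\sin\phi_k.\tag{5.2}$$

Let $k$ be odd, put $\zeta_k=\zeta(g_k)$, and assume that

$$\sin\phi_k+\|g_k\|\le\kappa\zeta_k\tag{5.3}$$

for a small constant $\kappa$. Then

$$y_k=-\frac{N_k}{g_k^TAg_k}Ag_k+O(\kappa\zeta_k\|g_k\|).$$

Hence $\zeta(y_k)\ge c\zeta_k$ and, by (3.3), $\|g_{k+1}\|\ge c\zeta_k\|g_k\|$. It follows from (5.2) that $|\pi_{k+1}-1|\le C\kappa$. So iteration $k+1$ is free, and (5.1) gives $\|g_{k+2}\|\le C\|g_{k+1}\|\|g_k\|$.

If $g_{k+2}\ne0$, then (5.1) and (5.2) imply

$$\zeta_{k+2}\ge c\zeta_k,\qquad\sin\phi_{k+2}+\|g_{k+2}\|\le C\|g_k\|,\qquad|\pi_{k+2}-1|\ge c\zeta_k/\|g_k\|\ge c/\kappa.$$

The last inequality shows that iteration $k+2$ is not free. Also, $\|g_k\|/\zeta_k$ decreases along the odd indices when $\epsilon$ is small. The first two inequalities therefore carry (5.3) from $k$ to $k+2$, provided that $\epsilon/\zeta(u)$ is small enough. Since $\phi_1=0$, this proves (i).

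(ii) Let $\mathcal E(t)$ be the value of $E_2$ computed from the barred quantities, with $w_k$ given by the quadratic terms of (3.7). This is an odd rational function of $t$, homogeneous of degree one and defined for $t_1t_2\ne0$. By (3.4), if $\|g_1\|\to0$ and $g_1/\|g_1\|\to u$, then

$$J_2/\|g_1\|=E_2/\|g_1\|\to\mathcal E(u).$$

By (3.6), $\mathcal E(t)$ has the sign of $b_2t_2$ when $|t_2/t_1|$ is small. In particular, it vanishes in only finitely many directions. We exclude the countably many $u$ for which $\mathcal E(A^ju)=0$ for some $j\ge0$.

If $\mathcal E(u)<0$, Lemma 2.2 applies with $r=2$, since $\|g_3\|=O(\epsilon^2)$. If $\mathcal E(u)>0$, then $J_2h_2$ has order $\epsilon^3$ while $N_3=O(\epsilon^4)$, so iteration 3 is a restart. By (5.1), the direction of $g_3$ then tends to that of $-Au$ as $\epsilon\to0$, and the argument can be repeated.

The vectors $(-A)^ju$ approach the first axis in direction, and their second coordinates alternate in sign. Hence there is a first $j$ with $\mathcal E((-A)^ju)<0$. For small $\epsilon$, Lemma 2.2 applies after $j$ restarts. □

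## 6. Discussions

The truncations in (1.2) were introduced to prevent small steps far from the solution. We have shown that they also govern the behavior near it. For $n\ge4$ and starting points in $\Omega$ satisfying (4.1), each cycle contains a free iteration with $\pi_k$ slightly larger than 1. A cap at 1 catches this iteration and turns the method into FR permanently. Any fixed larger cap lets it pass, and the method converges superlinearly. This gives a local reason for allowing $\tau_k>1$.

By Theorem 4.1(ii), superlinear convergence cannot be extended to almost all nearby starting points when $n\ge3$. We do not know what proportion of the starting points with $g_1\notin\Omega$ lead to it. The results are also asymptotic: the linear factors in our lower bounds depend on the starting point and may be small. Wolfe line searches with a fixed tolerance are not covered, and it would be of interest to find the weakest condition that can replace (4.4).
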